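# The Price of Optimism: Oracle Complexity of Distributionally Favorable Optimization with Convex Lipschitz Recourse

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributionally Favorable Optimization (DFO), proposed by Jiang and Xie, minimizes a best-case expected recourse. Their formulation of its main model, the favorable conditional value-at-risk (FCVaR), searches over subsets of scenarios. We determine how much of this search can be avoided when the recourse is convex and 1-Lipschitz and decisions lie in a Euclidean unit ball. Consider algorithms that access the recourse by solving $T$ convex stochastic programs. For every law-invariant ambiguity model, in dimension at least $\log T$ and in the worst case over the number of scenarios, we find the best achievable optimality gap up to universal constants. It is the amount by which the model lowers the mean of a Gaussian of variance $1/\log T$ clipped to $[-1,1]$.

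For FCVaR with $N$ scenarios, trimming level $\varepsilon\le1/2$, an integer $\varepsilon N\ge28$ and unrestricted dimension, accuracy $\delta\le\varepsilon/400$ takes $(1/\varepsilon)^{\Theta(\min\{\varepsilon N,\varepsilon^2/\delta^2\})}$ convex programs. The Winsorized alternative takes $N^{\Theta(\varepsilon^2/\delta^2)}$ for large $N$. We also give bounds for arbitrary ambiguity sets on finitely many scenarios, and a lower bound on the number of integer variables in formulations of FCVaR.

**Key words.** Distributionally Favorable Optimization; Oracle Complexity; Lower Bounds

## 1 Introduction.

Jiang and Xie [10] handle endogenous outliers by evaluating each decision under the most favorable distribution in an ambiguity set. With $N$ scenarios and a nonempty ambiguity set $\mathcal P$ in the probability simplex $\Delta_N$, their model is

$$v^*=\min_{x\in\mathcal X}\Big\{F(x):=c^\top x+\rho\big(Q_1(x),\dots,Q_N(x)\big)\Big\},\qquad \rho(y)=\inf_{p\in\mathcal P}p^\top y.\tag{1.1}$$

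The interval set $\{p\in\Delta_N:p_i\le 1/(N-\varepsilon N)\}$ gives FCVaR. When $\varepsilon N$ is an integer, this is the average of the $N-\varepsilon N$ smallest entries of $y$. We also allow $\rho$ to be their Winsorized variant,
$$\mathrm{WCVaR}=(1-\varepsilon)\,\mathrm{FCVaR}+\varepsilon\,\mathrm{VaR},$$
where VaR is the largest retained entry.

Problem (1.1) is generally nonconvex even when every $Q_i$ is convex. Theorem 2.2 and Corollary 2.3 of [10] formulate the two models with $N$ binary variables, which encode $\binom N{\varepsilon N}$ convex programs. This paper asks how many convex programs are necessary.

**Assumption 1.** *(i) The set $\mathcal X\subset\mathbb R^n$ is nonempty, compact, convex, and contained in a Euclidean ball of radius 1. (ii) Each $Q_i:\mathbb R^n\to\mathbb R$ is convex and 1-Lipschitz.*

The assumption is in force unless stated otherwise. For radius $R$ and Lipschitz constant $L$, all optimality gaps are multiplied by $LR$.

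An algorithm knows $\mathcal X$, $c$ and $\rho$. It may randomize and has unlimited computing power. In one **call** it submits weights $w\in\mathbb R^N_+$ and a closed proper convex function $\psi$ with bounded domain. It receives:

- a minimizer $x$ of $\psi+\sum_iw_iQ_i$;
- all values $Q_i(x)$;
- subgradients $g_i\in\partial Q_i(x)$ that certify optimality, meaning $-\sum_iw_ig_i\in\partial\psi(x)$.

Such subgradients exist by the subdifferential sum rule. A call can therefore solve the stochastic program for any selection or reweighting of scenarios, with any convex penalty or constraints on $x$. It can also evaluate all scenarios at a chosen point.

An algorithm is **$\delta$-accurate** if, for every instance and every valid way of answering calls, it returns $\hat x\in\mathcal X$ with $F(\hat x)\le v^*+\delta$ with probability at least $2/3$. For a given $\rho$, let $\mathsf T(\delta)$ be the least number of calls that permits $\delta$-accuracy in all dimensions.

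### 1.1 Motivating Examples.

**Example 1. Trimming Rewards Large Decisions.** Let $\varepsilon\le1/2$, and let $1\le k\le\varepsilon N$ be integers. Put $d=\lfloor1/\varepsilon\rfloor$, $r=\lfloor\varepsilon N/k\rfloor$ and $n=kd$, and let $\mathcal X$ be the unit ball.

For each $j\in[n]$, let $r$ scenarios have recourse $x_j$. Let $\varepsilon N-rk$ further scenarios have recourse $1$, and let the rest have recourse $-1$. There are enough scenarios because $rk(d-1)+\varepsilon N\le N$.

FCVaR discards the constant scenarios of value $1$ and the copies of the $k$ largest coordinates. Take $c=-r\mathbf e/(N-\varepsilon N)$. After a common constant is added to all scenarios, the objective becomes

$$F_0(x)=-\frac a{\sqrt k}\,\mathrm{top}_k(x),\qquad a=\frac{r\sqrt k}{N-\varepsilon N}\in\Big[\frac{\varepsilon}{2\sqrt k},1\Big],\tag{1.2}$$

where $\mathrm{top}_k$ is the sum of the $k$ largest coordinates. Thus $F_0(x)\ge-a\|x\|$, with equality in exponentially many well-separated directions. ⋄

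**Example 2. Where the Gaussian Enters.** Let the recourse be $\theta^\top x$, with $\theta$ uniform on the unit sphere of $\mathbb R^d$. Its FCVaR is $-a_d\|x\|$, where $a_d$ is determined by the nearly Gaussian variable $\theta_1$ of variance $1/d$. A small $d$ gives a large reward, while a large $d$ gives many directions in which to hide an optimum. Against $T$ calls the two effects balance at $d\approx\log T$. We show that no convex recourse is essentially harder than this. ⋄

### 1.2 Literature Review.

In a sequel [11], Jiang and Xie prove NP-hardness of DFO, in one case through norm maximization, and study its mixed-integer convex representability. Barratt, Angeris and Boyd [1] study the related problem of minimizing sums of clipped convex functions. Meng, Gómez and Mazumder [14] bound a branch-and-bound tree for penalized least trimmed squares by $O(\min\{4^N,N^{n+1}\})$ nodes. These works do not determine the trade-off between effort and accuracy.

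The closest dimension-free results come from learning halfspaces, beginning with Ben-David and Simon [3]. Zhang, Lee, Wainwright and Jordan [18] minimize averages of nonconvex Lipschitz functions of linear forms with $\exp(O(\delta^{-2}\log(1/\delta)))$ random restarts. Diakonikolas, Kane and Manurangsi [5] learn halfspaces with margin $\gamma$ by trying $2^{\tilde O(1/\gamma^2)}$ sequences of guessed corrections, and they prove a nearly matching conditional lower bound. Our algorithm also guesses corrections. It handles general convex recourse, and its exponent has the optimal dependence on the ambiguity model, with no logarithmic loss.

Several ingredients are borrowed. Hiding a spherical cap is the classical oracle argument for norm maximization [4]. The proximal inequality in Section 4 is standard [7]. Lemma 4.1 is a weighted form of Maurey's sampling argument [15], with weights suggested by Talagrand's convex hull theorem [17]. Theorem 5.2 uses the midpoint argument of [12], applied to approximate formulations in [2]. Theorem 5.3 combines the conflict graph of [8] with the sparse-vector encoding of [5].

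### 1.3 Summary of Contributions.

- **General models.** For law-invariant models, Theorem 2.1 gives the optimal gap up to universal constants when $n\ge\log T$. In lower dimension its two bounds have different exponents of $T$. For an arbitrary $\mathcal P\subseteq\Delta_N$, Theorem 4.3 bounds $\mathsf T$ from both sides by a domination number.
- **The models of [10].** For $\varepsilon\le1/2$, $\varepsilon N\ge28$ and $\delta\le\varepsilon/400$, Theorem 5.1 determines $\log\mathsf T(\delta)$ up to constants for FCVaR and, when $N$ is large, for WCVaR. The first stays bounded as $N\to\infty$, and the second does not.
- **Beyond oracles.** Exact mixed-integer convex formulations of FCVaR with $\varepsilon\le 1/2$ can require $\Omega(\varepsilon N\log(1/\varepsilon))$ integer variables, whatever their size (Theorem 5.2). Under Gap-ETH, and for $\varepsilon$ a power of $1/3$, the exponent $\varepsilon^2\log(1/\varepsilon)/\delta^2$ is also necessary for explicitly given linear instances (Theorem 5.3).

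**Organization.** Section 2 states the main theorem. Sections 3 and 4 prove its two halves. Section 5 treats FCVaR and WCVaR, and Section 6 concludes.

**Notation.** Norms are Euclidean unless marked, and logarithms are natural. We write $[N]=\{1,\dots,N\}$, $\mathbf e$ for the all-ones vector, and $\mathbf e_j$ for a coordinate vector. The support function of $\mathcal K$ is $h_{\mathcal K}(x)=\max_{z\in\mathcal K}z^\top x$. The variable $Z$ is standard normal. The relations $\lesssim$ and $\asymp$ hide universal constants only.

## 2 A Clipped Gaussian Measures the Difficulty of a DFO Model.

A **law-invariant model** is a nonempty family $\mathcal W$ of laws of nonnegative random variables with mean one. These are the permitted likelihood ratios. On $N$ equiprobable scenarios, the model induces the ambiguity set

$$\mathcal P_N=\Big\{\big(\mathbb E[W\mathbb I(I=i)]\big)_{i\in[N]}:\ \mathrm{law}(W)\in\mathcal W,\ I\text{ uniform on }[N]\Big\},$$

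where $W$ and $I$ may be coupled arbitrarily. The condition $W\le1/(1-\varepsilon)$ gives the interval set. By Jensen's inequality, a condition $\mathbb E\,\phi(W)\le r$ with $\phi$ convex gives the usual $\phi$-divergence ball.

For real $m\ge1$, let $\zeta_m$ be $Z/\sqrt m$ clipped to $[-1,1]$. Realize $W$ as $\omega(Z)$ with $\omega$ nondecreasing, and define

$$\kappa_m(W)=\mathbb E[\omega(Z)\zeta_m]=\mathbb E\Big[|\omega(Z)-\omega(0)|\min\{|Z|/\sqrt m,1\}\Big].\tag{2.1}$$

Let $\kappa_m(\mathcal W)$ be the supremum over $\mathcal W$. By symmetry and the rearrangement inequality, $-\kappa_m(\mathcal W)$ is the favorable expectation of $\zeta_m$. The last expression in (2.1) shows that $\sqrt m\,\kappa_m$ is nondecreasing in $m$.

Let $\mathrm{err}(T,n)$ be the infimum of all $\delta$ such that, for every $N$, some algorithm with at most $T$ calls is $\delta$-accurate for $\mathcal P_N$ in dimension $n$.

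**Theorem 2.1.** *Under Assumption 1, for every law-invariant model $\mathcal W$, all $n\ge2$ and all $T\ge3$, with $m=\min\{n,\log T\}$,*

$$\frac1{130}\,\kappa_m(\mathcal W)\,T^{-2/(n-1)}\ \le\ \mathrm{err}(T,n)\ \le\ 3300\,\kappa_m(\mathcal W)\,T^{-1/n}.$$

*In particular, $\mathrm{err}(T,n)\asymp\kappa_{\log T}(\mathcal W)$ whenever $n\ge\log T$.*

**Proposition 2.2.** *Let $0<\varepsilon<1$, $\bar\varepsilon=\min\{\varepsilon,1-\varepsilon\}$ and $0<r\le1$. Up to universal constants, $\kappa_m(\mathcal W)$ has the following values.*

| Model | $\kappa_m(\mathcal W)$ |
|---|---|
| FCVaR | $\dfrac{\bar\varepsilon}{1-\varepsilon}\min\Big\{1,\sqrt{\log(1/\bar\varepsilon)/m}\Big\}$ |
| $\mathbb E(W-1)^2\le r$, or $\mathbb E[W\log W]\le r$ | $\sqrt{r/m}$ |
| $\mathbb E\lvert W-1\rvert\le r$ | $r$ |

*Proof.* For FCVaR, the best $W$ equals $1/(1-\varepsilon)$ on the upper $(1-\varepsilon)$-tail of $Z$. By symmetry,
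$$(1-\varepsilon)\kappa_m=\mathbb E[\zeta_m\mathbb I(Z>z)],\qquad\text{where }\mathbb P(Z>z)=\bar\varepsilon.$$
The upper bound follows from $\zeta_m\le1$ and the standard Gaussian tail estimate

$$\mathbb E[|Z|\mathbb I(A)]\lesssim\mathbb P(A)\sqrt{\log(1/\mathbb P(A))}\qquad\text{for }\mathbb P(A)\le1/2.\tag{2.2}$$

For the lower bound, $Z\gtrsim\sqrt{\log(1/\bar\varepsilon)}$ on its upper tail of probability $\bar\varepsilon/2$.

In the second row, the upper bounds follow from Cauchy–Schwarz and from the entropy inequality with $\mathbb Ee^{t\zeta_m}\le e^{t^2/(2m)}$. The choice $W=1+\sqrt r\,\mathrm{sign}(Z)$ is feasible for both models and gives the lower bound.

In the third row, $\kappa_m\le r$ because $|\zeta_m|\le1$. The choice $W=1-r/2+(r/2)\mathbb I(Z>\sqrt m)/\mathbb P(Z>\sqrt m)$ gives $r/2$. ∎

For FCVaR with $\varepsilon\le1/2$, $T\ge\max\{3,1/\varepsilon\}$ and $n\ge\log T$, the optimal gap is therefore of order
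$$\varepsilon\sqrt{\frac{\log(1/\varepsilon)}{\log T}}.$$
For total variation balls, no budget independent of $n$ and $N$ brings the gap below the order of the radius.

## 3 Lower Bound: A Convex Cost Can Hide the Optimal Decision.

We add to every scenario a convex cost that cancels the reward for optimism, except near one unknown direction.

**Lemma 3.1.** *Let $\rho$ be positively homogeneous with $\rho(y+t\mathbf e)=\rho(y)+t$, and let $\mathcal X$ be the unit ball. Let $F_0$ be the objective for a cost vector $c$ and affine 1-Lipschitz recourse functions $A_i$. Suppose that a compact convex set $\mathcal K$ with $0\in\mathcal K\subseteq\mathcal X$, a random point $u\in\mathcal X$, and numbers $\tau\ge0$ and $\Delta,\beta>0$ satisfy:*

*(i) $F_0\ge-h_{\mathcal K}$ on $\mathcal X$;*

*(ii) $F_0(u)\le-\tau-\Delta$ always;*

*(iii) $\mathbb P(z^\top u>\tau)\le\beta$ for every $z\in\mathcal K$.*

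*If $(T+1)\beta\le1/2$ and $\delta<\Delta/2$, then no algorithm with $T$ calls is $\delta$-accurate.*

*Proof.* Put $\mathcal K_u=\{z\in\mathcal K:z^\top u\le\tau\}$, which contains $0$. Instance $u$ has cost $c/2$ and recourse $(A_i+h_{\mathcal K_u})/2$. It satisfies Assumption 1. Its objective $F_u=(F_0+h_{\mathcal K_u})/2$ satisfies $F_u(u)\le-\Delta/2$.

Define a reference instance in the same way with $\mathcal K$ in place of $\mathcal K_u$. There, $\sum_iw_iQ_i$ is an affine function plus a nonnegative multiple of $h_{\mathcal K}$. Every call can therefore be answered with $g_i=(\nabla A_i+z)/2$ for a single $z\in\partial h_{\mathcal K}(x)\subseteq\mathcal K$. Fix such an answer for each possible call.

If this $z$ lies in $\mathcal K_u$, then $z^\top(\cdot)\le h_{\mathcal K_u}\le h_{\mathcal K}$, with equality at $x$. The same values and subgradients are then valid for instance $u$, and they certify that $x$ is a minimizer. Let instance $u$ give the reference answer whenever this happens.

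Fix the algorithm's random choices and run it on the reference instance. The run produces at most $T$ vectors $z$ and an output $\hat x$. Add one more vector from $\partial h_{\mathcal K}(\hat x)$. By (iii), all these vectors lie in $\mathcal K_u$ with probability at least $1/2$. In that event the run on instance $u$ is identical, and
$$F_u(\hat x)=\tfrac12\big(F_0(\hat x)+h_{\mathcal K}(\hat x)\big)\ge0.$$
By averaging, some fixed $u$ causes a gap of at least $\Delta/2$ with probability at least $1/2$. ∎

*Proof of the lower bound in Theorem 2.1.* We may assume $\kappa_m(\mathcal W)>0$. Let $d=\min\{n,\lceil\log T\rceil+1\}$, so that $d\ge2$ and $m\le d\le3m$. Let $\theta$ be uniform on the unit sphere of $\mathbb R^d\subseteq\mathbb R^n$. Let $a\le1$ be the supremum of $\mathbb E[W\theta_1]$ over laws in $\mathcal W$ and couplings with $\theta$.

**Step I. The reward.** Obtain $\theta$ by normalizing a standard Gaussian vector with first coordinate $Z$, and take $W=\omega(Z)$. Jensen's inequality gives

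$$\mathbb E\big[|\theta_1|\,\big|\,Z\big]\ge\frac{|Z|}{\sqrt{Z^2+d-1}}\ge\frac1{\sqrt2}\min\{|Z|/\sqrt d,1\}.$$

Since $\mathbb E[W\theta_1]=\mathbb E[|W-\omega(0)|\,|\theta_1|]$, we obtain $a\ge\kappa_d(\mathcal W)/\sqrt2\ge\kappa_m(\mathcal W)/\sqrt6$.

**Step II. Finitely many scenarios.** For every $\eta>0$, the sphere has a finite partition into cells of equal area and diameter at most $\eta$ [9]. Let $N$ be the number of cells, choose $\theta^i$ in cell $i$, and put $A_i(x)=-(\theta^i)^\top x$ and $c=0$.

A coupling of $W$ with $\theta$ induces one with the cell index $I$. Conversely, a coupling with $I$ extends to $\theta$ by sampling uniformly within the cell. Rotation invariance therefore gives
$$\big|F_0(x)+a\|x'\|\big|\le\eta\|x'\|,$$
where $x'$ is the projection of $x$ onto $\mathbb R^d$. Also $F_0(x)\ge-\|x'\|$. So condition (i) holds for the ball $\mathcal K\subset\mathbb R^d$ of radius $a'=\min\{a+\eta,1\}$.

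**Step III. The hidden direction.** Let $u$ be distributed as $\theta$. For $s\in(0,1)$, the probability $\mathbb P(\theta_1>s)$ is proportional to
$$\int_0^{\sqrt{1-s^2}}t^{d-2}(1-t^2)^{-1/2}\,dt.$$
Rescaling $t$ and comparing with $s=0$ gives $\mathbb P(\theta_1>s)\le\frac12(1-s^2)^{(d-1)/2}$.

Choose $1-s^2=(T+1)^{-2/(d-1)}$. For small $\eta$, Lemma 3.1 applies with $\tau=a's$, $\Delta=a-\eta-a's$ and $\beta=1/(2T+2)$. Letting $\eta\to0$ yields

$$\mathrm{err}(T,n)\ge\frac{a(1-s)}2\ge\frac a4(T+1)^{-2/(d-1)}\ge\frac{9a}{64e^2}\,T^{-2/(n-1)}.$$

The last step uses $T+1\le4T/3$ and the fact that either $d=n$ or $d-1\ge\log T$. Step I and $64e^2\sqrt6/9<130$ finish the proof. ∎

## 4 Upper Bound: Randomly Perturbed Proximal Steps.

The algorithm repeatedly solves the nominal stochastic program, perturbed by a random multiple of one scenario's subgradient. We show that a modest change in the law of these perturbations would make them imitate any distribution in the ambiguity set.

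### 4.1 Imitating a Reweighting with One Scenario.

Fix a reference distribution $q\in\Delta_N$, a real $m\ge1$ and $\kappa>0$, and set $\sigma=6\sqrt m\,\kappa$. Call $p\in\Delta_N$ **admissible** if $p_i=\mathbb E[W\mathbb I(I=i)]$ for some $I\sim q$ and some $W\ge0$ with mean one and $\kappa_m(W)\le\kappa$.

**Lemma 4.1.** *If $p$ is admissible, then $\|p-q\|_1\le\sigma$, and there is a probability distribution $\nu_p$ on $[N]\times\mathbb Z$ such that*

$$\sum_i\Big|p_i-q_i-\sigma\sum_kk\,\nu_p(i,k)\Big|\le2\kappa,\qquad\sum_{i,k}k^2\nu_p(i,k)\le1,\qquad\nu_p(i,k)\le q_ie^{k^2}.$$

*Proof.* Enlarge the probability space so that $W=\omega(Z)$. Put
$$U=W-1,\quad V=|W-\omega(0)|,\quad Y=\min\{|Z|,\sqrt m\},\quad b=\sqrt m\,\kappa.$$

**Step I. Moments.** By (2.1), $\mathbb E[VY]\le b$. Given the sign of $Z$, both $V$ and $Y$ are nondecreasing in $|Z|$, and the law of $Y$ does not depend on that sign. Chebyshev's association inequality gives $\mathbb EV\,\mathbb EY\le b$.

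Since $\mathbb EY\ge\mathbb E\min\{|Z|,1\}>1/2$, we have $\mathbb EV\le2b$. Also $|U|\le V+|\omega(0)-1|\le V+\mathbb EV$. Hence

$$\mathbb E|U|\le4b,\qquad\mathbb E[|U|Y]\le2b.\tag{4.1}$$

As $p_i-q_i=\mathbb E[U\mathbb I(I=i)]$, it follows that $\|p-q\|_1\le4b\le\sigma$.

**Step II. A pointwise bound.** Fix $z$ and let $j=\lfloor|z|\rfloor+1$. On the part of $\{|Z|\ge j\}$ on the same side of zero as $z$, we have $V\ge|\omega(z)-\omega(0)|$ and $Y\ge1$. By Mills' bound, this event has probability at least
$$\frac{e^{-j^2/2}}{2j\sqrt{2\pi}}\ge\frac{e^{-j^2}}4.$$
Therefore $|\omega(z)-\omega(0)|\le4be^{j^2}$. With $J=\lfloor|Z|\rfloor+1$, we conclude that $|U|\le4be^{J^2}+2b\le\sigma e^{J^2}$.

**Step III. The distribution.** Put $K=\mathrm{sign}(U)\,J\,\mathbb I(|Z|<\sqrt m)$, and define

$$\nu_p(i,k)=\frac{\mathbb E[|U|\,\mathbb I(I=i,K=k)]}{\sigma|k|}\qquad(k\ne0).$$

Step II gives $\nu_p(i,k)\le q_ie^{k^2}$. Since $|K|\le Y+1$, (4.1) gives $\sum k^2\nu_p(i,k)=\mathbb E|UK|/\sigma\le1$. The mass assigned so far is thus at most one. Place the remainder on $k=0$, in proportion to $q$.

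Finally,
$$p_i-q_i-\sigma\sum_kk\,\nu_p(i,k)=\mathbb E[U\,\mathbb I(I=i,|Z|\ge\sqrt m)].$$
The absolute values of these terms sum to at most $\mathbb E[|U|Y]/\sqrt m\le2\kappa$. ∎

### 4.2 The Algorithm and Its Guarantee.

Set $S=\lceil m/15\rceil$ and $\lambda=\sigma\sqrt S/2$. One **run** makes $S$ calls. Write $g_i^t$ for the subgradients returned with $x_t$.

1. Let $x_1$ minimize $c^\top x+\sum_iq_iQ_i(x)$ over $\mathcal X$.
2. For $t=1,\dots,S-1$, draw $(I_t,k_t)$ independently from the distribution $\pi(i,k)=q_i2^{-|k|}/3$ on $[N]\times\mathbb Z$. Put $v_t=\sigma k_tg^t_{I_t}$, and compute
$$x_{t+1}=\arg\min_{x\in\mathcal X}\Big\{(c+v_t)^\top x+\sum_iq_iQ_i(x)+\frac\lambda2\|x-x_t\|^2\Big\}.$$

The algorithm makes one run if $S=1$, and $\lceil3e^{12(S-1)}\rceil$ runs otherwise. It returns the visited point with the smallest value of $F$.

**Theorem 4.2.** *Suppose that Assumption 1 holds, that every $p\in\mathcal P$ is admissible, and that*

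$$\rho(y)-\rho(y')\le\sup_{p\in\mathcal P}p^\top(y-y')\qquad\text{for all }y,y'.\tag{4.2}$$

*Then, in every dimension, the algorithm uses at most $e^m$ calls and is $400\kappa$-accurate.*

Condition (4.2) holds for the functional in (1.1).

*Proof.* Let $x^*$ minimize $F$, and define

$$G(x)=c^\top(x-x^*)+\sup_{p\in\mathcal P}\sum_ip_i\big(Q_i(x)-Q_i(x^*)\big).$$

Let $x^\circ$ minimize $G$ over $\mathcal X$, and put $D_t=G(x_t)-G(x^\circ)\ge0$. Since $G(x^\circ)\le0$, condition (4.2) gives $F(x_t)-v^*\le D_t$.

Fix the rule for answering calls and the history before the current run. The run is then a function of its draws.

**Step I. An inequality for every sequence of draws.** Choose $p^t\in\mathcal P$ that attains the supremum in $G(x_t)$ to within $\kappa$. Put
$$s_t=c+\sum_iq_ig^t_i,\qquad h_t=\sum_i(p^t_i-q_i)g^t_i.$$
Convexity of the $Q_i$ gives $D_t\le\kappa+(s_t+h_t)^\top(x_t-x^\circ)$.

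The optimality certificates give $s_1^\top(x_1-x^\circ)\le0$ and

$$\begin{aligned}s_{t+1}^\top(x_{t+1}-x^\circ)&\le-\big(v_t+\lambda(x_{t+1}-x_t)\big)^\top(x_{t+1}-x^\circ)\\&\le-v_t^\top(x_t-x^\circ)+\frac{\|v_t\|^2}{2\lambda}+\frac\lambda2\big(\|x_t-x^\circ\|^2-\|x_{t+1}-x^\circ\|^2\big).\end{aligned}$$

The diameter of $\mathcal X$ is at most $2$, and $\|h_S\|\le\sigma$ by Lemma 4.1. Summing gives

$$\sum_{t\le S}D_t\le S\kappa+2\lambda+2\sigma+\sum_{t<S}\Big[\frac{\|v_t\|^2}{2\lambda}+(h_t-v_t)^\top(x_t-x^\circ)\Big].\tag{4.3}$$

**Step II. A guided run.** For the analysis only, draw $(I_t,k_t)$ from $\nu_{p^t}$ instead of $\pi$. Conditionally on the past, Lemma 4.1 gives $\|h_t-\mathbb Ev_t\|\le2\kappa$ and $\mathbb E\|v_t\|^2\le\sigma^2$. By (4.3),

$$\mathbb E\Big[\frac1S\sum_tD_t\Big]\le5\kappa+\frac{2\sigma}{\sqrt S}+\frac{2\sigma}S\le(5+24\sqrt{15})\kappa<100\kappa.$$

By Markov's inequality, the guided run has $\min_tD_t\le400\kappa$ with probability at least $3/4$. If $S=1$, there are no draws and the theorem is proved.

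**Step III. Removing the guidance.** By the last bound in Lemma 4.1, the probability of a sequence of draws in the guided run is at most $e^\Lambda$ times its actual probability, where
$$\Lambda=\sum_{t<S}\big(\log3+|k_t|\log2+k_t^2\big)\ge0.$$
In the guided run $\mathbb E\Lambda\le3(S-1)$, so $\Lambda\le12(S-1)$ with probability at least $3/4$. This event and the event of Step II hold together with guided probability at least $1/2$. Hence an actual run succeeds with probability at least $\frac12e^{-12(S-1)}$, whatever the earlier history.

All runs fail with probability at most $e^{-3/2}<1/3$. For $S\ge2$, the number of calls is at most $4Se^{12(S-1)}\le e^{15(S-1)}\le e^m$. ∎

*Proof of the upper bound in Theorem 2.1.* Take $q$ uniform and any $\kappa>\kappa_m(\mathcal W)$, and let $\varrho=3eT^{-1/n}$.

If $\varrho>1$, Theorem 4.2 gives accuracy $400\kappa\le400\kappa\varrho$ with at most $e^m\le T$ calls.

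If $\varrho\le1$, then $m=n$. Cover $\mathcal X$ by at most $(3/\varrho)^n$ balls of radius $\varrho$. Apply the rescaled algorithm to each nonempty intersection with $\mathcal X$, and keep the best point. This uses at most $(3e/\varrho)^n=T$ calls and has accuracy $400\kappa\varrho$.

In both cases the claim follows from $1200e<3300$. ∎

Theorem 4.2 extends to two further settings of [10].

(i) *Infinite outliers.* Let the $Q_i$ be closed convex functions with values in $\mathbb R\cup\{+\infty\}$. Suppose (1.1) has an optimal pair $(x^*,p^*)$ such that $Q_i$ is finite and 1-Lipschitz on $\mathcal X$ whenever $p_i^*>0$. Make the calls on the envelopes $\inf_{x'\in\mathcal X}\{Q_i(x')+\|x-x'\|\}$, using $0$ for a scenario that is infeasible throughout $\mathcal X$. These satisfy Assumption 1 and agree on $\mathcal X$ with $Q_i$ when $p_i^*>0$. The visited points do not depend on $\rho$, so the proof applies with $\rho(y)=(p^*)^\top y$. Selecting by the true objective again gives accuracy $400\kappa$.

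(ii) *Worst-case FCVaR.* Theorem 4.1 of [10] rewrites this model as FCVaR for pointwise suprema of recourse functions. Finite suprema of convex 1-Lipschitz functions are convex and 1-Lipschitz, so the bound applies with calls to the robustified recourse.

### 4.3 Ambiguity Sets without Symmetry.

For any nonempty $\mathcal P\subseteq\Delta_N$ and $0<\alpha<1$, define the domination number

$$M(\alpha)=\min\Big\{\mathbf e^\top b:\ b\in\mathbb R^N_+,\ \sum_i(p_i-b_i)_+\le\alpha\ \text{ for all }p\in\mathcal P\Big\}.$$

This is a relaxed form of Shtarkov's sum $\sum_i\sup_pp_i$ [16].

**Theorem 4.3.** *There is a universal $C$ such that, under Assumption 1, for every nonempty $\mathcal P\subseteq\Delta_N$ and $0<\delta<1/16$, problem (1.1) satisfies*

$$16\delta^2M(16\delta)-1\ \le\ \mathsf T(\delta)\ \le\ \big(M(\delta/800)+1\big)^{C/\delta^2}.$$

*Proof.* **Part I. Lower bound.** Let $\alpha=16\delta$ and $n=\lceil M(\alpha)\rceil$. Choose $p^1,\dots,p^n\in\mathcal P$ in turn. The coordinatewise maximum of the earlier vectors has mass at most $n-1<M(\alpha)$. So the next vector can be chosen to increase that mass by more than $\alpha$. Thus $\sum_i\max_jp^j_i>n\alpha$.

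Assign each scenario $i$ to an index $j$ that attains this maximum, and let $B_j$ be the set assigned to $j$. Then $\sum_jp^j(B_j)>n\alpha$. At least $n\alpha/2$ indices therefore satisfy $p^j(B_j)\ge\alpha/2$. Let $u=\mathbf e_j$ for a uniformly chosen such index.

Take $c=0$, $A_i(x)=-x_j$ for $i\in B_j$, and $\mathcal K=\{z\ge0:\mathbf e^\top z\le1\}$. A point of $\mathcal K$ has at most $4/\alpha$ coordinates above $\alpha/4$. Lemma 3.1 applies with $\tau=\Delta=\alpha/4$ and $\beta=8/(n\alpha^2)$, and gives $\mathsf T(\delta)+1>n\alpha^2/16$.

**Part II. Upper bound.** Let $\alpha=\delta/800$, and let $b$ attain $M(\alpha)$. Put $M'=M(\alpha)+1\ge2-\alpha$, $q=(b+\mathbf e/N)/M'$ and $t=\sqrt{2\log M'}\ge1$. For $p\in\mathcal P$ and $W=p_I/q_I$ with $I\sim q$,

$$\kappa_m(W)\le\mathbb E(W-M')_++\frac{t+M'\,\mathbb E(Z-t)_+}{\sqrt m}\le\alpha+\frac{2t}{\sqrt m}.$$

Apply Theorem 4.2 with $m=4t^2/\alpha^2$ and $\kappa=2\alpha$. ∎

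Both kinds of dependence on $M$ occur. For $\mathcal P=\Delta_N$, we have $M(\alpha)=(1-\alpha)N$, and $N$ calls suffice. For the interval set with $1-\varepsilon=1/M\le1/2$, we have $M(\alpha)\le M$. Yet Theorem 2.1 and Proposition 2.2 force $M^{\Omega(1/\delta^2)}$ calls for small $\delta$ and suitable $N$.

## 5 Limits for FCVaR and Its Winsorized Alternative.

Throughout this section, $\varepsilon\le1/2$ and $\varepsilon N$ is a positive integer. We set

$$k=\min\big\{\varepsilon N,\ \lfloor(\varepsilon/(65\delta))^2\rfloor\big\},\tag{5.1}$$

with $k=\varepsilon N$ when $\delta=0$.

### 5.1 Winsorizing Is Harder Than Trimming.

**Theorem 5.1.** *Suppose that Assumption 1 holds, $\varepsilon N\ge28$ and $0<\delta\le\varepsilon/400$.*

*(i) For FCVaR, $\ \log\mathsf T(\delta)\asymp\min\{\varepsilon N,\varepsilon^2/\delta^2\}\log(1/\varepsilon)$.*

*(ii) For WCVaR with $N\ge\varepsilon^2/\delta^4$, $\ \log\mathsf T(\delta)\asymp(\varepsilon^2/\delta^2)\log N$.*

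*Proof.* The hypotheses give $k\ge28$ and $k\asymp\min\{\varepsilon N,\varepsilon^2/\delta^2\}$.

**Step I. Sparse directions.** For $d\ge2$, divide $kd$ coordinates into $k$ blocks of size $d$. Pick one coordinate from each block, independently and uniformly. Let $u$ equal $k^{-1/2}$ on these coordinates and zero elsewhere.

For a fixed possible value $u'$, the variable $B=k\,u^\top u'$ is binomial with parameters $k$ and $1/d$. The inequality $\|u+u'\|>15/8$ implies $B>3k/4$. Markov's inequality for $d^B$, together with $2-1/d\le d^{3/5}$, gives

$$\mathbb P\big(\|u+u'\|>15/8\big)\le(2-1/d)^kd^{-3k/4}\le d^{-k/7}.\tag{5.2}$$

If $\|z\|\le1$, any two vectors whose inner products with $z$ exceed $15/16$ have a sum of norm above $15/8$. Hence $\mathbb P(z^\top u>15/16)\le d^{-k/7}$.

Now suppose an affine instance on the unit ball has $F_0(x)\ge-a\|x\|$ and $F_0(u)=-a$, where $\varepsilon/(2\sqrt k)\le a\le1$. Apply Lemma 3.1 with the ball of radius $a$, $\tau=15a/16$ and $\Delta=a/16$. By (5.1), $\delta<a/32$. Therefore

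$$\mathsf T(\delta)>\tfrac12d^{k/7}-1\ge d^{k/14}.\tag{5.3}$$

**Step II. FCVaR.** Example 1 is such an instance, with $d=\lfloor1/\varepsilon\rfloor\ge\varepsilon^{-1/2}$. This proves the lower bound.

For the upper bound, enumeration takes $\binom N{\varepsilon N}\le(e/\varepsilon)^{\varepsilon N}$ calls. Alternatively, Theorem 4.2 and Proposition 2.2 give accuracy $\delta$ with $m\asymp\varepsilon^2\log(1/\varepsilon)/\delta^2$.

**Step III. WCVaR, lower bound.** The condition on $N$ gives $k\asymp\varepsilon^2/\delta^2$ and $\varepsilon N/k\ge\sqrt N$. Let $d=\lfloor\varepsilon N/k\rfloor$ and $n=kd$.

Take $A_i(x)=-x_i$ for $i\in[n]$. Let $\varepsilon N-n+k$ further scenarios equal $1$, and let the rest equal $-1$. Among the first $n$ scenarios, those with the $k$ largest coordinates are retained. Write $x_{[k]}$ for the $k$th largest coordinate. With $c=0$, and after adding a common constant,

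$$F_0(x)=-\mathrm{top}_k(x)/N-\varepsilon x_{[k]}.$$

Since $kx_{[k]}\le\mathrm{top}_k(x)\le\sqrt k\|x\|$, Step I applies with $a=\sqrt k/N+\varepsilon/\sqrt k\le1$. Then (5.3) gives the lower bound.

**Step IV. WCVaR, upper bound.** With $\mathbf e_B$ the indicator vector of a set $B\subseteq[N]$,

$$\mathrm{WCVaR}(y)=\min_{|B|=N-\varepsilon N}\ \max_{j\in B}\ (\mathbf e_B/N+\varepsilon\mathbf e_j)^\top y.$$

So (4.2) holds for the set of these weight vectors. Relative to the uniform distribution, their likelihood ratios are $W=1-\mathbb I(I\notin B)+\varepsilon N\,\mathbb I(I=j)$. By (2.2) and $1/\varepsilon\le N$, we get $\kappa_m(W)\lesssim\varepsilon\sqrt{\log N/m}$. Theorem 4.2 finishes the proof. ∎

At accuracy of order $\sqrt{\varepsilon/N}$ or finer, enumerating all sample selections is thus optimal for FCVaR up to a constant in the exponent. At a fixed accuracy, the dependence on $N$ can be removed for FCVaR but not for WCVaR.

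### 5.2 The Number of Integer Variables.

A **$\delta$-accurate formulation** of $F$ with $s$ integer variables is a convex set $\mathcal M$ of points $(x,t,y,z)$, with $z\in\mathbb R^s$, such that for every $x\in\mathcal X$:

- some $(x,F(x),y,z)\in\mathcal M$ has $z\in\mathbb Z^s$;
- every $(x,t,y,z)\in\mathcal M$ with $z\in\mathbb Z^s$ has $t\ge F(x)-\delta$.

The numbers of constraints and continuous variables are unrestricted, as are the ranges of the integers.

**Theorem 5.2.** *Let $0\le\delta\le\varepsilon/65$, and let $k$ be given by (5.1). Every $\delta$-accurate formulation of the FCVaR objective in Example 1 has*
$$s\ge\frac k7\log_2\lfloor1/\varepsilon\rfloor.$$

*Proof.* Let $u$ be the random vector in (5.2). For each of its values, choose a point $(u,-a,y,z)\in\mathcal M$ with $z$ integral. If the vectors $z$ for $u$ and $u'$ agree modulo 2, the midpoint of the two points also has an integral $z$-part. Hence

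$$-a\ge F_0\big((u+u')/2\big)-\delta\ge-a\|u+u'\|/2-\delta.$$

Since $\delta<a/16$, this forces $\|u+u'\|>15/8$. By (5.2), each of the $2^s$ parity classes has probability at most $d^{-k/7}$. ∎

After the substitution $x\mapsto\mathbf e-x$ and a constant shift, the recourse of Example 1 takes the form
$$\min\{y\in[0,2]:\ y\ge b^i_0,\ y+x_j\ge b^i_j\ \text{for all }j\},\qquad x\ge0.$$
The cost is nonnegative, and $y=0$ is feasible when the right-hand sides vanish. The example therefore belongs to the class covered by [10, Theorem 2.2]. For fixed $\varepsilon$, the $N$ binary variables used there are optimal up to a constant factor.

### 5.3 Explicit Linear Instances.

We use the randomized Gap Exponential Time Hypothesis (Gap-ETH) [6, 13]. It asserts that there are $\gamma,\eta>0$ for which no randomized $O(2^{\gamma\ell})$-time algorithm distinguishes satisfiable 3-CNF formulas with $\ell$ clauses from those in which every assignment violates at least $\eta\ell$ clauses.

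**Theorem 5.3.** *Under Gap-ETH, there is $\gamma'>0$ such that the following holds for each fixed $\varepsilon=3^{-s}$ with integer $s\ge1$. Consider FCVaR with affine 1-Lipschitz recourse over an explicitly given polytope in the unit ball. No randomized algorithm, given $\delta$, finds a $\delta$-optimal decision in time $(1/\varepsilon)^{\gamma'\varepsilon^2/\delta^2}$ times a polynomial in the input length.*

*Proof.* Take $\eta$ rational, and write each clause with exactly three literals. For large $\ell$, add satisfiable clauses on fresh variables until there are $sk\le2\ell$ clauses, where $k$ now denotes a perfect square. Divide the clauses into $k$ groups of size $s$.

A *label* consists of a group and one literal from each of its clauses. There are $N=3^sk$ labels. Two labels, possibly equal, *conflict* if their literals include a complementary pair.

Let $\mathcal X\subset\mathbb R^N_+$ be defined by two kinds of constraints: the coordinates in each group sum to at most $k^{-1/2}$, and $x_v+x_{v'}\le k^{-1/2}$ for conflicting $v,v'$. This polytope lies in the unit ball. With $Q_v(x)=x_v$ and $c=-\mathbf e/(N-k)$, the objective is $-\mathrm{top}_k(x)/(N-k)$.

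A satisfying assignment gives a feasible $x$ with $\mathrm{top}_k(x)=\sqrt k$. Conversely, for any feasible $x$, the labels with $x_v>k^{-1/2}/2$ lie in distinct groups and have no conflicts. If every assignment violates at least $\eta\ell$ clauses, there are at most $(1-\eta/2)k$ such labels. In that case $\mathrm{top}_k(x)\le(1-\eta/4)\sqrt k$.

Accuracy $\delta=\eta\varepsilon/(5\sqrt k)$ therefore distinguishes the two cases. The assumed running time is at most $3^{50\gamma'\ell/\eta^2}\mathrm{poly}(\ell)$, which contradicts Gap-ETH for $\gamma'=\gamma\eta^2/100$. ∎

## 6 Conclusion.

For convex Lipschitz recourse in high dimension, the cost of solving a law-invariant DFO model is set by its favorable expectation of one clipped Gaussian. For FCVaR in the range of Theorem 5.1, the exponent $\varepsilon N$ of sample selection can be lowered to $\min\{\varepsilon N,\varepsilon^2/\delta^2\}$, and no further, up to constants.

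The constants in our algorithm are large, and we make no claim about its practical speed. Two questions remain open: the exact exponent of $T$ when $n\ll\log T$, and the complexity when the retained scenarios themselves impose hard feasibility constraints.

## References

[1] S. Barratt, G. Angeris, and S. Boyd, *Minimizing a sum of clipped convex functions*, arXiv:1910.12342, 2019.

[2] B. Beach, R. Hildebrand, and J. Huchette, *Compact mixed-integer programming formulations in quadratic optimization*, J. Global Optim., 84 (2022).

[3] S. Ben-David and H. U. Simon, *Efficient learning of linear perceptrons*, NIPS, 2000.

[4] A. Brieden, P. Gritzmann, R. Kannan, V. Klee, L. Lovász, and M. Simonovits, *Deterministic and randomized polynomial-time approximation of radii*, Mathematika, 48 (2001).

[5] I. Diakonikolas, D. M. Kane, and P. Manurangsi, *Nearly tight bounds for robust proper learning of halfspaces with a margin*, arXiv:1908.11335, 2019.

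[6] I. Dinur, *Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover*, ECCC TR16-128, 2016.

[7] J. Duchi and Y. Singer, *Efficient online and batch learning using forward backward splitting*, J. Mach. Learn. Res., 10 (2009).

[8] U. Feige, S. Goldwasser, L. Lovász, S. Safra, and M. Szegedy, *Interactive proofs and the hardness of approximating cliques*, J. ACM, 43 (1996).

[9] U. Feige and G. Schechtman, *On the optimality of the random hyperplane rounding technique for MAX CUT*, Random Structures Algorithms, 20 (2002).

[10] N. Jiang and W. Xie, *Distributionally favorable optimization: A framework for data-driven decision-making with endogenous outliers*, SIAM J. Optim., 34 (2024).

[11] N. Jiang and W. Xie, *On tractability, complexity, and mixed-integer convex programming representability of distributionally favorable optimization*, arXiv:2401.17899, 2024.

[12] M. Lubin, J. P. Vielma, and I. Zadik, *Mixed-integer convex representability*, Math. Oper. Res., 47 (2022).

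[13] P. Manurangsi and P. Raghavendra, *A birthday repetition theorem and complexity of approximating dense CSPs*, ICALP, 2017.

[14] X. Meng, A. Gómez, and R. Mazumder, *Computation of least trimmed squares: A branch-and-bound framework with hyperplane arrangement enhancements*, arXiv:2604.11584, 2026.

[15] G. Pisier, *Remarques sur un résultat non publié de B. Maurey*, Séminaire d'Analyse Fonctionnelle, 1980–1981.

[16] Y. M. Shtarkov, *Universal sequential coding of single messages*, Probl. Inf. Transm., 23 (1987).

[17] M. Talagrand, *Regularity of Gaussian processes*, Acta Math., 159 (1987).

[18] Y. Zhang, J. D. Lee, M. J. Wainwright, and M. I. Jordan, *Learning halfspaces and neural networks with random initialization*, arXiv:1511.07948, 2015.
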